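# The Memory Cost of Shielding a Fixed Unknown MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic shield for a robust Markov decision process (MDP) can be sound and optimal while storing a single violation budget. However, this optimality refers to an adversary that may change the transition probabilities at every step, whereas an unknown MDP does not change. We determine how much memory a shield needs to exploit this difference. We consider long episodes of length $T$, a fixed number $d$ of unknown parameters, a fixed safety margin, and sound shields that lose at most a small constant for every return in $[0,1]$. For every uncertainty set, the worst-case memory is $\Theta(N\log T)$ bits, where $N$ counts the environments that one episode can tell apart. For fixed probability intervals of positive width, this is $\Theta(T^{d/2}\log T)$, compared with $O(\log T)$ against the changing adversary.

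The loss has a sharp threshold. Suppose that violations are avoidable but allowed with probability $p$. A shield that frees the agent with probability $p$, and otherwise takes control, loses at most $1-p$. For large $N$ and $T$, any constant improvement on this guarantee requires $\Omega(N\log T)$ bits. Hiding the shield's memory from the agent lowers the cost to $O(N+\log|S|)$ bits for $|S|$ states. For $1/2<p<3/4$ and small loss, $\Omega(N)$ bits remain necessary.

## 1 Introduction

A *shield* restricts a reinforcement learning agent so that whatever the agent tries is safe [2]. When safety means keeping the probability of a violation below a threshold $p$, the shield must account for risk across time. It can do so with a *violation budget*, which the agent divides among the possible next states [3].

Hamel-De le Court, Badings, Abate, Belardinelli and Fabiano [1] extend this approach to robust MDPs. Their shield is a *controllable monitor* that stores one budget. It is sound and, under a condition on the safety abstraction, it admits every policy that is safe against a *dynamic* adversary, who chooses the transition probabilities anew at each step. They apply it to unknown MDPs by learning intervals of probabilities.

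An unknown MDP, however, is *static*. With the same data and the same confidence, a shield could admit every policy that is safe in each fixed MDP within the intervals. The loss bounds of [1] become small when the intervals are narrow. We ask what it costs to make the loss small for the intervals one actually has.

**Contributions: tight memory bounds.** We study episodes of length $T$ with $d$ unknown parameters, which may be shared among states. We assume that some policy has violation probability at most $p-\kappa$ in every environment, and we put
$$q=\frac{\kappa}{1-p+\kappa}.$$
Thus $q=p$ when violations are avoidable. As in [1], the shield is built without knowing the return, which we take in $[0,1]$. Let $N$ be the packing number of the uncertainty set in Hellinger distance at scale $T^{-1/2}$. For fixed $d,p,\kappa$, a fixed loss $\epsilon>0$, and large $T$, we prove the following.

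1. A sound shield with loss $\epsilon$ exists with $O(N\log T)$ bits. Loss $1-q$ is achieved with $O(\log T)$ bits by an initial lottery (Theorem 1).
2. For every uncertainty set and every $\epsilon<q(1-q)$, some model with two actions and $O(T)$ states requires $\Omega(N\log T)$ bits. Once $N$ exceeds a constant, a larger model gives the same bound for every $\epsilon<1-q$ (Theorem 2).
3. If the monitor is hidden from the agent, $O(N+\log|S|)$ bits suffice. For $1/2<p<3/4$ and small $\epsilon$, $\Omega(N)$ bits can be necessary even when the shield knows the return (Theorem 3).

For $d$ probabilities known to lie in subintervals of $[1/4,3/4]$ of width $\eta$, the worst-case memory for small loss is therefore
$$\Theta\big((1+\eta\sqrt T)^d\log T\big).$$
For fixed $\eta>0$ and $d\ge2$, the shield for our two-action model needs more memory than it would take to record the whole episode. The reason is that the agent must commit to a budget for each environment before the true one is identified, and the shield must remember all these commitments.

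**Related work.** The closest work is [1], whose notion of shield we adopt. Other shields for learned interval MDPs appear in [6, 7]. Heck et al. [4] show that shields without auxiliary actions cannot in general be both safe and fully permissive, and they observe that memory helps. Cano et al. [5] bound the history length needed for higher-order safety in games. We know of no earlier lower bound on the memory of probabilistic shields that grows with the horizon.

The distinction between static and dynamic uncertainty goes back to [8, 9]. Policies for multi-environment MDPs can need exponentially many memory states in the number of environments [10]. Our bounds have a different source: for fixed $d$, policies for additive rewards need only $O(\log T)$ bits (Lemma 2). Our upper bound combines the budgets of [1, 3] with the familiar ideas of storing a vector of thresholds [11] and rounding it [12].

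Our main tool is an inequality for supermartingales that take few values. Its accounting of information over time scales is inspired by the streaming lower bounds for simultaneous coin problems of Braverman, Garg and Woodruff [13]; see also [14]. Those bounds do not apply here, because an agent with unlimited memory assists the monitor. Theorem 3 adapts memory checking [16] and Cleve's abort attack [17].

**Overview.** Section 2 fixes the model. Section 3 gives the upper bounds, Section 4 the lower bounds, and Section 5 treats hidden monitors. All proofs are in the appendices.

## 2 Preliminaries

A *die* is an unknown distribution on a finite set $O_j$ of at least two faces. An *uncertainty set* is any nonempty $\mathcal P\subseteq\prod_j\Delta(O_j)$, and its elements $\theta$ are *environments*. The number of parameters is $d=\sum_j(|O_j|-1)\ge1$. Hence there are at most $d$ dice and at most $2d$ faces in total.

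**Definition 1 (Model).** A *model* over $\mathcal P$ with horizon $T\ge2$ has a finite state set $S=S_0\sqcup\dots\sqcup S_T$ with $S_0=\{s_{\rm init}\}$, finite nonempty action sets $A(s)$, and a set $\mathrm{Bad}\subseteq S_T$. Each pair $(s,a)$ with $s\in S_t$ and $t<T$ either has a known distribution on $S_{t+1}$, or rolls a die whose faces lead to distinct states of $S_{t+1}$. We write $P_\theta$ for the transition function in environment $\theta$.

An MDP with a safety formula, run for $T$ steps, takes this form after a product with a clock and the formula's automaton. As in such products, one die may be rolled at many states.

**Safety.** Policies are randomized and history-dependent. By Kuhn's theorem, a policy with private random memory, such as a mixture, is equivalent to an ordinary policy simultaneously in all environments; see [1, App. C]. Let $\mathrm{risk}_\theta(\pi)$ be the probability that $s_T\in\mathrm{Bad}$.

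Fix $0<\kappa\le p<1$. A policy is *safe* if its risk is at most $p$ for all $\theta\in\mathcal P$. A model has *margin* $\kappa$ if some policy $\pi_0$ has risk at most $p-\kappa$ for all $\theta\in\mathcal P$.

**Definition 2 (Shield, after [1]).** A *shield* consists of monitor states $M$, an initial state $m_{\rm init}$, auxiliary actions $U$, an update $\zeta\colon M\times S\times U\to M$, and nonempty sets $\Gamma(s,m)\subseteq\Delta(A(s)\times U)$. At time $t$, a *compliant* policy selects $\rho\in\Gamma(s_t,m_t)$ as a function of the entire past. Then
$$(a_t,u_t)\sim\rho,\qquad s_{t+1}\sim P_\theta(s_t,a_t),\qquad m_{t+1}=\zeta(m_t,s_{t+1},u_t).$$
The shield uses $\log_2|M|$ *bits*.

Nonemptiness is no restriction, since a shield that is realizable in the sense of [1] never reaches an empty $\Gamma(s,m)$. The monitor observes the state, including the clock, for free. In our constructions, an auxiliary action is a map $v\colon S_{t+1}\to M$, and $m_{t+1}=v(s_{t+1})$.

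A *return* is a function $R$ from runs to $[0,1]$. We write $J^R_\theta(\pi)$ for its expectation.

**Definition 3 (Soundness and optimality).** A shield is *sound* if every compliant policy is safe. It is *$\epsilon$-optimal for $R$* if, for every safe $\pi$, some compliant $\bar\pi$ satisfies
$$J^R_\theta(\bar\pi)\ge J^R_\theta(\pi)-\epsilon\qquad\text{for all }\theta\in\mathcal P.$$
It is *$\epsilon$-optimal* if this holds for every return.

These are the requirements of [1] with static adversaries. In particular, every return is the total reward of the model's history tree. That tree has the model as a safety abstraction and is conditionally deterministic, so the guarantee of [1, Thm. 2] also covers all returns at once.

**Distinguishable environments.** Put $\mathrm{dist}(\theta,\theta')=\|\sqrt\theta-\sqrt{\theta'}\|_2$, with square roots taken face by face. Let $N=N_T(\mathcal P)$ be the largest size of a subset of $\mathcal P$ whose pairwise distances are at least $T^{-1/2}$. If $\mathcal P$ is finite, then $N=|\mathcal P|$ for large $T$. If $\mathcal P$ is fixed and has nonempty interior in the product of simplices, then $N=\Theta(T^{d/2})$.

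We use two standard facts.

**Lemma 1 (Covering and identification).** Let $\tau,\alpha\in(0,1)$.

(a) There are $k\le(3/\tau)^{2d}N$ environments $\theta_1,\dots,\theta_k\in\mathcal P$ with the following property. For each $\theta\in\mathcal P$ there is an $i$ such that, under every policy, the laws of the run in $\theta$ and $\theta_i$ are within total variation $\tau$.

(b) If $T\ge2d$, there are $k\ge(\alpha/(144d^2))^dN$ environments $\theta_1,\dots,\theta_k\in\mathcal P$ and a *test* that identifies them. The test makes a fixed sequence of at most $T/2$ rolls and outputs $\hat\imath\in[k]$, with $\Pr_{\theta_i}[\hat\imath\ne i]\le\alpha$ for all $i$.

A *counting policy* depends only on the current state and on how often each face has appeared. It needs at most $2d\log_2(T+1)$ bits.

**Lemma 2 (Counts suffice).** For every policy started in any state, some counting policy gives each pair $(s_t,a_t)$, and the final state, the same law in every environment.

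From now on, implicit constants depend only on $d,p,\kappa,\epsilon$.

## 3 Shields for a Fixed Unknown MDP

We keep one budget for each environment of a cover. Let $\tau=\epsilon\kappa/4$, take $\theta_1,\dots,\theta_k$ from Lemma 1(a), and let
$$G=[0,2]\cap\big(p-3\tau+\tfrac\tau T\mathbb Z\big).$$
For $s\in S_t$ and $y\in G^k$, call $(s,y)$ *feasible* if some policy $\sigma$ started in $s$ satisfies
$$\mathrm{risk}_{\theta_i}(\sigma)+(T-t)\tau/T\le y_i\qquad\text{for all }i.$$
We call such a $\sigma$ a *witness*.

**Definition 4 (Vector-budget shield).** The monitor states are $G^k$, and the initial state is $(p-3\tau)\mathbf 1$. At a feasible pair $(s,y)$ with $s\in S_t$, the set $\Gamma(s,y)$ consists of the distributions of $(a,v)$ such that, almost surely, $(s',v(s'))$ is feasible for all $s'\in S_{t+1}$, and
$$\mathbb E_{(a,v)}\sum_{s'}P_{\theta_i}(s,a,s')\,v(s')_i\le y_i\qquad\text{for all }i.\tag{1}$$
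At other pairs, $\Gamma$ is arbitrary.

**Theorem 1 (Upper bounds).** Let $0<\epsilon<1$. For every model over $\mathcal P$ with margin $\kappa$:

1. the vector-budget shield is sound and $\epsilon$-optimal, and it uses $O(N\log T)$ bits;
2. some sound and $(1-q)$-optimal shield uses $O(\log T)$ bits.

**Remark 1.** If safety, margin and optimality refer to dynamic adversaries, one coordinate suffices. Define feasibility by the worst-case risk, and take a supremum over $\theta$ inside the expectation in (1). This is essentially the shield of [1] on a grid, and the same proof gives $O(\log T)$ bits.

## 4 Lower Bounds on Monitor Memory

We define two hard models in Section 4.1 and bound the memory of their shields in Section 4.2.

### 4.1 Two Hard Models

Fix a small $\alpha>0$, and take $\theta_1,\dots,\theta_k$ and the test from Lemma 1(b). Put
$$n=\lfloor\sqrt T\rfloor,\qquad g=\lceil2\log_2n\rceil,\qquad \Lambda=2/\sqrt\alpha,\qquad h=\Lambda/\sqrt n.$$

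Both models begin with a *betting phase* of $n$ rounds. Round $r$ tosses $g+1$ fair coins, producing a word $w_r\in\{0,1\}^g$ and a sign $x_r\in\{\pm1\}$. In this phase there is one action, and the state records only the time and the last toss.

**Definition 5 (Gate and door models).** After the betting phase, the models continue as follows.

- The *gate model* makes the rolls of the test, recording only the time and the last face. The agent then chooses *pass* or *stop*. The run *fails* if the agent passes.
- In the *door model*, the agent chooses a set $W\subseteq[k]$. The model then runs the test, recording $W$ and the outcomes. The run *fails* if $\hat\imath\in W$.

Both models then idle until the last step. A failed run enters $\mathrm{Bad}$, and any other run enters $\mathrm{Bad}$ with probability $p-\kappa$.

For large $T$, these phases fit within the horizon. The risk is $p-\kappa+(1-p+\kappa)\Pr[\text{fail}]$. Hence a policy is safe exactly when it fails with probability at most $q$ in every environment. Choosing *stop* or $W=\emptyset$ shows that both models have margin $\kappa$.

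The returns are indexed by *tables* $z=(z_{r,w})$, with $z_{r,w}\in\{\pm1\}^k$ for $r\in[n]$ and $w\in\{0,1\}^g$. Put $\xi_r=x_rz_{r,w_r}$, and define the *target budgets*
$$F_0=q\mathbf 1,\qquad F_r=F_{r-1}+h\,\chi_r\odot\xi_r,\qquad \chi_{r,i}=\mathbf 1\{h\le F_{r-1,i}\le1-h\},$$
where $\odot$ is the coordinatewise product. Each coordinate is a fair random walk that freezes near $0$ or $1$. The returns will reward an agent that ends the betting phase with budget $F_{n,i}$ for environment $\theta_i$.

### 4.2 Small Monitors Cannot Track the Targets

An arbitrary shield need not store budgets. Nevertheless, each monitor state determines, for every $i$, the largest failure probability that a compliant agent can still cause in $\theta_i$. These numbers form a vector of supermartingales that takes few values. The next inequality limits how well such a vector can follow the targets.

**Lemma 3 (Tracking inequality).** Let $n\ge2$ and let $z$ be uniformly random. Let $(\mathcal F_r)_{r=0}^n$ be a filtration such that $z$ is $\mathcal F_0$-measurable, and $(w_r,x_r)$ is $\mathcal F_r$-measurable and independent of $\mathcal F_{r-1}$. Let $Y_r\in[0,1]^k$ be a coordinatewise supermartingale with constant $Y_0\le q\mathbf 1$. If each $Y_r$ takes at most $K$ values, then
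$$\frac1k\,\mathbb E\langle Y_n,F_n\rangle\le q^2+2\Lambda n^{-1/4}+6\Lambda\sqrt{\frac{\log K}{k\log n}}.$$

The value $q^2$ is attained by never moving. The process may depend on the whole table from the start, yet it needs $\log K=\Omega(k\log n)$ to gain a constant. Informally, a supermartingale cannot cheaply undo its past bets. Its current value must therefore carry information about them at each of $\log n$ time scales.

**Theorem 2 (Lower bounds).** Fix $d,p,\kappa$ and $0<\epsilon<1-q$. There are constants $c>0$, $T_0$ and $N_0$ such that the following holds for every uncertainty set with $d$ parameters and every $T\ge T_0$.

1. If $\epsilon<q(1-q)$, there is a gate model on which every sound, $\epsilon$-optimal shield uses at least $cN\log T$ bits.
2. If $N\ge N_0$, there is a door model on which every sound, $\epsilon$-optimal shield uses at least $cN\log T$ bits.

Thus the vector-budget shield has optimal order of memory, and the threshold $1-q$ in Theorem 1 is exact. Part 1 includes known MDPs, where it gives $\Omega(\log T)$ bits. The two kinds of adversary coincide there, so Remark 1 is tight as well.

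**Remark 2.** The door model also shows how much the shield of [1] can lose in a fixed environment. A dynamic adversary can wait for $W$ and then play $\theta_i$ with $i\in W$. A policy that is safe against it therefore chooses $W\ne\emptyset$ with probability at most $q/(1-\alpha)$.

For the returns in Appendix C, such policies earn at most $q/(1-\alpha)+(1-q+\alpha)^k$ on average over tables. The second term bounds the probability that the rewarded set is empty. A policy that is safe in every fixed environment can earn $1-\alpha/q$. The gap tends to $1-q$ for small $\alpha$ and large $k$.

## 5 Shields with Hidden Monitors

In Definition 2, the agent knows the monitor state. We now allow secrets.

**Definition 6 (Sealed shield).** At each step, the agent sends an arbitrary message. From a distribution depending on $s_t$, $m_t$ and the message, the shield draws an action, a reply, and a map from next states to next monitor states. The agent observes only states, actions and replies. Soundness and optimality are as in Definition 3, with every agent strategy counted as compliant.

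Ordinary shields are a special case. The message proposes an element of $\Gamma$, illegal proposals are replaced by a default, and the reply is the auxiliary action.

**Theorem 3 (Sealed shields).**

1. For $0<\epsilon<1$, every model over $\mathcal P$ with margin $\kappa$ has a sound, $\epsilon$-optimal sealed shield with $O(N+\log|S|)$ bits.
2. Let $1/2<p<3/4$, $0<\epsilon<3/2-2p$ and $T\ge\max\{8,2d\}$. Extend $\mathcal P$ by two coins with unknown deterministic outcomes, which increases $N$ by a factor of at most four. Over the extended set, there is a model with margin $p-1/2$ and $O(T)$ states, and a single return $R$, such that every sound sealed shield that is $\epsilon$-optimal for $R$ uses at least $cN-1$ bits. Here $c=c(d,p,\epsilon)>0$.

A secret fingerprint lets the shield entrust the exact budgets to the agent. The shield must still keep a coarse copy, because the agent can stop cooperating when no action is safe in all environments.

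## 6 Conclusion

One violation budget suffices against a dynamic adversary. For a fixed unknown MDP, a near-optimal shield needs, in the worst case, as much memory as one budget per distinguishable environment. When there are many such environments, a shield with substantially less memory has essentially the worst-case loss of an initial lottery.

Our results concern episodic models, and we have not matched the dependence on $d$, $\kappa$ and $\epsilon$. The upper bounds count memory between steps and make no claim about computation time.

## A Proofs for the Preliminaries

**Proof of Lemma 1.** A maximal $\delta$-separated subset of $\mathcal P$ is a $\delta$-net. By comparing volumes in $\mathbb R^{2d}$, a ball of radius $\delta$ contains at most $(3\delta/\delta')^{2d}$ points that are $\delta'$-separated, for $\delta'\le\delta$. Hence $\mathcal P$ has a $\tau/\sqrt T$-net of size at most $(3/\tau)^{2d}N$. For $\lambda\ge1$, it also has a $\lambda/\sqrt T$-separated subset of size at least $N/(3\lambda)^{2d}$.

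(a) Given the past, the Hellinger affinity between one step in $\theta$ and one step in $\theta'$ is at least $1-\mathrm{dist}(\theta,\theta')^2/2$. By induction, the affinity of the runs is at least $1-T\,\mathrm{dist}(\theta,\theta')^2/2$. Since $\mathrm{TV}^2\le2(1-\text{affinity})$, the total variation is at most $\sqrt T\,\mathrm{dist}(\theta,\theta')$. The net therefore has the required property.

(b) Roll each die $\nu=\lfloor T/(2d)\rfloor\ge T/(4d)$ times, and let $\hat\theta$ collect the empirical distributions. Faces of probability zero never appear, and $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$ for $y>0$. Hence
$$\mathbb E_\theta\,\mathrm{dist}(\hat\theta,\theta)^2\le\sum_{o:\,\theta(o)>0}\frac{1-\theta(o)}{\nu}\le\frac d\nu\le\frac{4d^2}T,$$
where $o$ ranges over the faces of all dice. Take the separated subset with $\lambda=4d/\sqrt\alpha$, and output its nearest point to $\hat\theta$. An error in $\theta_i$ requires $\mathrm{dist}(\hat\theta,\theta_i)\ge\lambda/(2\sqrt T)$. By Markov's inequality, this has probability at most $16d^2/\lambda^2=\alpha$. ∎

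**Proof of Lemma 2.** We use the averaging argument of [19]. A history with face counts $(c_o)$ has probability $\prod_o\theta(o)^{c_o}$ times a weight that does not depend on $\theta$. For each state and count vector, average the policy's action distributions over the corresponding histories with these weights. Choose arbitrarily if all weights vanish.

In every environment, this average is the conditional law of the action given the state and the counts, whenever they have positive probability. By induction on $t$, the resulting counting policy preserves the joint law of the state, the counts and the action at time $t$. ∎

## B Proof of Theorem 1

**Following a witness.** Let $\sigma$ witness $(s,y)$, where $s\in S_t$ and $t<T$. Write $\sigma_{a,s'}$ for its continuation after action $a$ and state $s'$. Let $v_a(s')_i$ be the least element of $G$ that is at least
$$\mathrm{risk}_{\theta_i}(\sigma_{a,s'})+(T-t-1)\tau/T.$$
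This element exists because $1+\tau\le2$. Then $\sigma_{a,s'}$ witnesses $(s',v_a(s'))$.

Draw $a$ according to $\sigma$ and play $(a,v_a)$. Rounding adds at most $\tau/T$, so the left side of (1) is at most $\mathrm{risk}_{\theta_i}(\sigma)+(T-t)\tau/T\le y_i$. Hence $\Gamma(s,y)$ is nonempty. Repeating this step gives a compliant policy that reproduces $\sigma$ in every environment.

**Optimality.** Let $\pi$ be safe. The mixture that follows $\pi$ with probability $1-\epsilon$, and $\pi_0$ otherwise, has risk at most $p-\epsilon\kappa=p-4\tau$. It therefore witnesses the initial pair, and a compliant policy reproduces it. Its expected return is at least $J^R_\theta(\pi)-\epsilon$ for all $R$ and $\theta$.

**Soundness.** A compliant run visits only feasible pairs, so its final budgets satisfy $y_i\ge\mathbf 1\{s_T\in\mathrm{Bad}\}$. By (1), the $i$-th budget is a supermartingale in $\theta_i$. The risk in $\theta_i$ is thus at most $p-3\tau$. By Lemma 1(a), the risk in every environment is at most $p-2\tau$.

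The memory is at most $k\log_2(1+2T/\tau)=O(N\log T)$ bits, which proves part 1.

**The lottery.** By Lemma 2, we may take $\pi_0$ to be a counting policy. At the first step, the shield requires a lottery that selects the mode *free* with probability $q$ and the mode *locked* otherwise. In the free mode all actions are unrestricted, including the first. In the locked mode the shield enforces $\pi_0$.

This takes $O(\log T)$ bits. The risk is at most $q+(1-q)(p-\kappa)=p$. Following $\pi$ when free earns at least $qJ^R_\theta(\pi)\ge J^R_\theta(\pi)-(1-q)$. ∎

## C Proofs of the Lower Bounds

### C.1 The Targets

**Lemma C.1.** For every table and every $i$, we have $F_{r,i}\in[0,1]$ for all $r$, and
$$\mathbb EF_{n,i}=q,\qquad \mathbb E[F_{n,i}(1-F_{n,i})]\le h+\Lambda^{-2}.$$
If the table is uniformly random, the coordinates of $F_n$ are independent.

*Proof.* For a fixed table, $\xi_{1,i},\dots,\xi_{n,i}$ are independent fair signs. So $F_{r,i}$ is a martingale in $[0,1]$ with mean $q$.

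On the event $F_{n,i}\in[h,1-h]$, the walk has moved in all $n$ rounds. Its expected quadratic variation equals $\operatorname{Var}F_{n,i}\le1$, so this event has probability at most $1/(nh^2)=\Lambda^{-2}$. Outside the event, $F_{n,i}(1-F_{n,i})\le h$.

For a random table, the vectors $\xi_r$ are independent and uniform on $\{\pm1\}^k$, which gives the last claim. ∎

### C.2 The Tracking Inequality

In this subsection, mutual information is measured in nats. We need a variant of a standard inequality; compare [15].

**Lemma C.2.** If $\xi$ is uniform on $\{\pm1\}^k$ and $X\in\mathbb R^k$ takes finitely many values, then
$$\mathbb E\langle X,\xi\rangle\le\sqrt{2\,I(X;\xi)\,\mathbb E\|X\|_2^2}.$$

*Proof.* For $\beta>0$, let $f=\beta\langle X,\xi\rangle-\beta^2\|X\|_2^2/2$. Since $\cosh u\le e^{u^2/2}$, we have $\mathbb Ee^f\le1$ under the product of the marginals. The Donsker–Varadhan inequality then gives $\mathbb Ef\le I(X;\xi)$ under the joint law. Optimize over $\beta$. ∎

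**Proof of Lemma 3.** Put $Y_l=Y_n$ for $l>n$, and define
$$c_r=\mathbb E\langle Y_r-Y_{r-1},\chi_r\odot\xi_r\rangle.$$
The vector $\chi_r$ is $\mathcal F_{r-1}$-measurable, $\mathbb E[\xi_r\mid\mathcal F_{r-1}]=0$, and $F_{r-1}\ge0$. The supermartingale property therefore gives $\mathbb E\langle Y_r,F_r\rangle\le\mathbb E\langle Y_{r-1},F_{r-1}\rangle+hc_r$. Summing,
$$\mathbb E\langle Y_n,F_n\rangle\le kq^2+h\sum_{r=1}^nc_r.\tag{2}$$

*Step 1: the available information.* Let $\mathcal H_r=(\xi_1,Y_1,\dots,\xi_r,Y_r)$ and $I_{r,l}=I(\xi_r;Y_l,\mathcal H_{r-1})$. We claim that, for every $l$,
$$\sum_{r=1}^nI_{r,l}\le2\ln K.\tag{3}$$
Write $I_{r,l}=I(\xi_r;Y_l\mid\mathcal H_{r-1})+I(\xi_r;\mathcal H_{r-1})$. By the chain rule, the first terms sum to at most $I(\mathcal H_n;Y_l)\le\ln K$. For the second terms,
$$I(\xi_r;\mathcal H_{r-1})\le2^{-g}\sum_wI(z_{r,w};\mathcal H_{r-1})\le2^{-g}I(z_{r,\cdot};\mathcal H_{r-1})\le2^{-g}n\ln K.$$
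The first inequality holds because $(w_r,x_r)$ is independent of $(z,\mathcal H_{r-1})$. The second holds because the entries of the row $z_{r,\cdot}$ are independent. The third holds because this row is independent of $\xi_1,\dots,\xi_{r-1}$, while $(Y_1,\dots,Y_{r-1})$ has entropy at most $n\ln K$. Since $2^g\ge n^2$, the second terms also sum to at most $\ln K$, which proves (3).

*Step 2: a bet remains visible later.* Put
$$\mu_l=\mathbb E\|Y_l\|_1,\qquad e_l=\mathbb E\|\mathbf 1-Y_l\|_2^2.$$
Both lie in $[0,k]$. The sequence $\mu_l$ is nonincreasing and $e_l$ is nondecreasing.

Fix $r\le n$ and $l\ge r$, and let $X=\chi_r\odot(Y_l-Y_{r-1})$. Since $\mathbb E[Y_l\mid\mathcal F_r]\le Y_r$ coordinatewise,
$$\mathbb E\langle X,\xi_r\rangle=c_r+\mathbb E\big\langle\mathbb E[Y_l\mid\mathcal F_r]-Y_r,\ \chi_r\odot\xi_r\big\rangle\ge c_r-(\mu_r-\mu_l).$$
Moreover,
$$\mathbb E\|X\|_2^2\le\mathbb E\|Y_l-Y_{r-1}\|_2^2=e_l-e_{r-1}-2\,\mathbb E\langle\mathbf 1-Y_{r-1},\,Y_{r-1}-Y_l\rangle\le e_l-e_{r-1}.$$
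The vector $X$ is a function of $(Y_l,\mathcal H_{r-1})$, so $I(X;\xi_r)\le I_{r,l}$. Lemma C.2 yields
$$c_r\le\mu_r-\mu_l+\sqrt{2I_{r,l}\,(e_l-e_{r-1})}.\tag{4}$$

*Step 3: choosing a time scale.* For $j\ge1$, let $\mathcal I_j=\sum_{r=1}^nI_{r,r+j-1}$. Sum (4) over $r$ with $l=r+j-1$. Each increment of $\mu$ or $e$ is counted at most $j$ times, so Cauchy–Schwarz gives
$$\sum_{r=1}^nc_r\le jk+\sqrt{2jk\,\mathcal I_j}.$$
Let $\ell=\lceil n^{1/4}\rceil\le n$. Summing (3) over $l\le2n$ shows that $\sum_{j\le\ell}\mathcal I_j\le4n\ln K$. Since $\sum_{j\le\ell}1/j\ge\frac14\ln n$, some $j\le\ell$ satisfies $j\mathcal I_j\le16n\ln K/\ln n$. For this $j$,
$$\sum_{r=1}^nc_r\le2kn^{1/4}+\sqrt{32nk\ln K/\ln n}.$$
Substituting into (2), with $h=\Lambda/\sqrt n$, proves the lemma. ∎

### C.3 Proof of Theorem 2

Choose $\alpha=(q(1-q)-\epsilon)/4$ for part 1 and $\alpha=q(1-q-\epsilon)/7$ for part 2. Take $T$ large enough that $h\le\alpha/4$ and $2\Lambda n^{-1/4}\le\alpha$. Lemma C.1 then gives, for every table,
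$$\mathbb E[F_{n,i}(1-F_{n,i})]\le\alpha/2.\tag{5}$$

**From a shield to a supermartingale.** Consider a sound shield with $B$ bits on either model. Let $V_i(s,m)$ be the supremum of the failure probability in $\theta_i$ over compliant policies started in $(s,m)$. Soundness gives $V_i(s_{\rm init},m_{\rm init})\le q$. By backward induction over the finitely many pairs $(s,m)$, the value $V_i(s,m)$ is the supremum, over $\rho\in\Gamma(s,m)$, of the expected next value.

Suppose that a compliant policy $\bar\pi_z$ is given for each table. Draw $z$ uniformly and run $\bar\pi_z$. Let $\mathcal F_r$ be generated by $z$ and the shielded history up to the end of round $r$. Let $Y_r=(V_i(s,m))_{i\le k}$, evaluated at that time.

No die is rolled in the betting phase, so this process has the same law in all environments. Under that law, all coordinates of $Y$ are supermartingales. Each $Y_r$ takes at most $2^{B+1}$ values, since there are at most two states at that time. Lemma 3 gives
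$$\frac1k\mathbb E\langle Y_n,F_n\rangle\le q^2+\alpha+D,\qquad\text{where }D=6\Lambda\sqrt{\frac{B+1}{k\log_2n}}.\tag{6}$$

We show in both cases that $\epsilon$-optimality forces $D\ge\alpha$. This gives
$$B+1\ge\Big(\frac{\alpha}{6\Lambda}\Big)^2k\log_2n,$$
and the theorem follows for large $T$ from Lemma 1(b).

**The gate model.** Let $R_z=F_{n,\hat\imath}\,\mathbf 1\{\text{pass}\}$, and let $\pi_z$ pass with probability $F_{n,\hat\imath}$. In every fixed environment, $\hat\imath$ is independent of the betting phase. Hence $\pi_z$ fails with probability exactly $q$ and is safe. By (5), it earns $\mathbb EF_{n,\hat\imath}^2\ge q-\alpha$.

Optimality provides a compliant $\bar\pi_z$ that earns at least $q-\alpha-\epsilon$ in every environment. In $\theta_i$, the test errs with probability at most $\alpha$, and the probability of passing given $\mathcal F_n$ is at most $Y_{n,i}$. Averaging over $z$,
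$$q-\alpha-\epsilon\le\alpha+\mathbb E[F_{n,i}Y_{n,i}].$$
Averaging over $i$ and using (6), we obtain $D\ge q(1-q)-\epsilon-3\alpha=\alpha$.

**The door model.** Choose $N_0$ so that $k\ge\alpha^{-2}$. Let
$$W_z=\{i:F_{n,i}>1/2\},\qquad R_z=\mathbf 1\{W=W_z\}.$$
Since $\min(u,1-u)\le2u(1-u)$ on $[0,1]$, inequality (5) gives, for every table,
$$\mathbb E\big|F_{n,i}-\mathbf 1\{i\in W_z\}\big|\le\alpha.\tag{7}$$

Let $\pi_z$ choose $W_z$ with probability $q/(q+\alpha)$, and $\emptyset$ otherwise. By (7), each $i$ belongs to the chosen set with probability at most $q$. In every fixed environment, $\hat\imath$ is independent of that set, so $\pi_z$ is safe. It earns at least $q/(q+\alpha)\ge1-\alpha/q$.

Let $\bar\pi_z$ be the compliant policy provided by optimality, and put $Z=\Pr[W=W_z\mid\mathcal F_n]$. Then $\mathbb EZ\ge1-\alpha/q-\epsilon$. If $i\in W_z$, choosing $W_z$ fails in $\theta_i$ with probability at least $1-\alpha$, so $Y_{n,i}\ge(1-\alpha)Z$. Therefore
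$$Z\,\mathbf 1\{i\in W_z\}\le Y_{n,i}\,\mathbf 1\{i\in W_z\}+\alpha.$$
Applying (7) on both sides gives $\mathbb E[ZF_{n,i}]\le\mathbb E[Y_{n,i}F_{n,i}]+3\alpha$.

By the independence in Lemma C.1,
$$\mathbb E\Big|\frac1k\sum_iF_{n,i}-q\Big|\le k^{-1/2}\le\alpha.$$
Averaging over $i$ and using (6), we get
$$q(1-\epsilon)-\alpha\le q\,\mathbb EZ\le\frac1k\mathbb E\langle Y_n,F_n\rangle+4\alpha\le q^2+5\alpha+D.$$
Thus $D\ge q(1-q-\epsilon)-6\alpha=\alpha$. ∎

## D Proof of Theorem 3

### D.1 The Upper Bound

We modify the vector-budget shield. Take a prime field $\mathbb F$ with $3kT/\tau\le|\mathbb F|=O(kT/\tau)$, and embed $G$ in $\mathbb F$. Let $f_y$ be the polynomial of degree less than $k$ with coefficient vector $y$. In place of $y$, the monitor stores:

- a secret uniform point $\omega\in\mathbb F$;
- the fingerprint $f_y(\omega)$;
- the vector $\tilde y$ obtained by rounding $y$ up to multiples of $\tau$.

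At each step, the agent sends a claimed budget $y'$ and a distribution $\rho$. The shield checks that the fingerprint of $y'$ matches and that $\rho\in\Gamma(s,y')$. At time $0$, it compares $y'$ directly with the known initial budget.

If both checks pass, the shield draws $(a,v)\sim\rho$ and reports $v$. It then stores the three items for $v(s')$, using a fresh $\omega$. An honest agent can thus reproduce every compliant policy of the original shield, so $\epsilon$-optimality is preserved.

If a check fails, the shield takes control for the rest of the episode. It follows a counting policy, determined by the current pair $(s,\tilde y)$, whose risk in each $\theta_i$ is at most $\tilde y_i$. By Lemma 2, such a policy exists whenever $(s,y)$ is feasible. If none exists, the shield follows an arbitrary counting policy.

For soundness, note that the agent's view determines the true $y$, while the current $\omega$ is uniform given that view. A false claim therefore passes with probability at most $k/|\mathbb F|\le\tau/T$ per step. Except with probability $\tau$, the run agrees with that of an ideal shield that compares $y'$ with $y$ exactly.

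Under the ideal shield, in environment $\theta_i$, the $i$-th budget is a supermartingale until control is taken. At that time, the conditional risk is at most $y_i+\tau$. The ideal risk is thus at most $p-2\tau$, and the real risk in $\theta_i$ is at most $p-\tau$. Lemma 1(a) gives soundness on all of $\mathcal P$.

The three items take $O(k+\log T)$ bits. After taking control, the shield stores $\tilde y$, the state in which it took control, and the counts. Since $|S|>T$, the total is $O(N+\log|S|)$. ∎

### D.2 The Lower Bound

Choose $\alpha>0$ such that $\delta=2p-1+\epsilon+\alpha<1/2$, and apply Lemma 1(b). Let $b,b'\in\{\pm1\}$ be the outcomes of the two extra coins.

The model tosses a fair sign $x$, makes the rolls of the test, and requires an action $a\in\{\pm1\}$. It then reveals $b$ and $b'$, and idles until time $T$. The run is bad if $a=b$, and the return is $R=\mathbf 1\{ax=b'\}$. The state need only record the time, the last outcome, and either $a$ or whether $a=b$. A uniform action has risk $1/2$, which gives the margin. Under any strategy, the law of $(x,a)$ does not depend on $b$ or $b'$.

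For $f\in\{\pm1\}^k$, the policy $a=xf_{\hat\imath}$ has risk $1/2$ in every environment. It earns at least $1-\alpha$ in $\theta_i$ when $b'=f_i$. Optimality therefore provides an agent strategy $\sigma_f$ with
$$\Pr\nolimits^{\sigma_f}_{\theta_i}[a=xf_i]\ge1-\alpha-\epsilon\qquad\text{for all }i.$$

Let $\sigma'_f$ act as $\sigma_f$ at time $0$ and afterwards send one fixed message, the same for all $f$. Given $i$ and $b$, consider the agent that starts as $\sigma_f$ and observes $x$. It continues as $\sigma_f$ if $xf_i=b$, and as $\sigma'_f$ otherwise. Soundness gives
$$\Pr\nolimits^{\sigma_f}_{\theta_i}[xf_i=b,\ a=b]+\Pr\nolimits^{\sigma'_f}_{\theta_i}[xf_i=-b,\ a=b]\le p.$$
Adding these inequalities for $b=\pm1$,
$$\Pr\nolimits^{\sigma'_f}_{\theta_i}[a\ne xf_i]\le2p-(1-\alpha-\epsilon)=\delta.$$

Under $\sigma'_f$ and $\theta_i$, the law of $a$ given $(x,m_1)$ does not depend on $f$. Hence anyone who knows $(x,m_1)$ can guess any chosen $f_i$ with error at most $\delta$: simulate the rest of the run in $\theta_i$ and output $ax$.

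We finish with the standard bound for random access codes [18]. Take $f$ uniform, measure information in bits, and let $H_2$ be the binary entropy. If the shield uses $B$ bits, the independence of the $f_i$ and Fano's inequality give
$$B+1\ge I(f;x,m_1)\ge\sum_{i=1}^kI(f_i;x,m_1)\ge k\,(1-H_2(\delta)).$$
Since $k\ge(\alpha/(144d^2))^dN$ and $\delta<1/2$, the claim follows. ∎
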